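\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proofof}[1]{\textit{Proof of #1.}}{\hfill$\square$}

\newcommand{\real}{\mathbb{R}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\bA}{\bar{\mathbf{A}}}
\newcommand{\bB}{\bar{\mathbf{B}}}
\newcommand{\bZ}{\bar{\boldsymbol{\zeta}}}
\newcommand{\bI}{\bar{\mathcal{I}}}
\allowdisplaybreaks

\title{\LARGE \bf
A direct proof of data-driven input-to-state stabilization\\
with respect to measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Bisoffi and De Persis studied input-affine polynomial systems with known
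monomials and unknown coefficients, from which data with bounded noise are
available. They showed that if a semidefinite program and a sum-of-squares
program built from the data are feasible, the resulting controller makes every
system in an ellipsoid around the data-consistent ones input-to-state stable
(ISS) with respect to measurement errors. We give a short, self-contained proof
of this theorem. The robust dissipation inequality is obtained by evaluating the
sum-of-squares constraint at one vector. The ISS estimate then follows, in
explicit form, from the last visit of the state to one ball. No form of
Petersen's lemma, Schur complement, ISS Lyapunov theorem or comparison lemma is
needed.
\end{abstract}

\section{Introduction}

Input-to-state stability (ISS) \cite{sontag89} bounds the state of a system by a
fading contribution of the initial condition plus a contribution of the input.
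When the input is an error in the state fed to the controller, ISS is the
hypothesis on which many event-triggered schemes rest \cite{tabuada07}.
Chen, Bisoffi and De Persis \cite[Thm.~1]{chen23} showed that, for input-affine
polynomial systems, this hypothesis can be enforced from noisy data. A
semidefinite program encloses the data-consistent models in a matrix ellipsoid,
and any solution of a sum-of-squares (SOS) program provides a controller that
achieves ISS for the whole ellipsoid.

This note concerns the proof of that theorem. The simplest proof known to us is
the original one, which is also used for actuator disturbances in
\cite[Thm.~4.1]{chen24}. Its central part splits the uncertain term
symmetrically, eliminates it by a lemma on completing matrix squares (the
sufficiency half of Petersen's lemma \cite{petersen87,bisoffi22}), and converts
the resulting rational inequality by a Schur complement. Two further results are
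imported. One is that the ellipsoid contains the data-consistent models
\cite[\S 5.1]{bisoffi21}. The other is that an ISS Lyapunov function implies ISS
\cite{sontagwang95}, whose usual proof obtains the decay estimate from a
comparison lemma for scalar differential inequalities \cite[Lemma~4.4]{lin96}.

Our contribution is a proof, under the same hypotheses, in which (i)~the whole
central part is replaced by one identity, namely the value of the SOS matrix at
an explicit vector; (ii)~the containment is read off one matrix product;
(iii)~the ISS estimate follows from a two-case argument, with no auxiliary
differential equation. Nothing is imported beyond linear algebra and the
existence and continuation of solutions of differential equations. The proof
also gives formulas for the functions in the ISS estimate. These are not meant
to be sharp: the guaranteed decay is algebraic even when the actual one is
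exponential. We do not enlarge the set of feasible designs.

The theorem and both programs belong to \cite{chen23}, and the ingredients of our
proof have precedents. Testing a matrix inequality on suitable vectors is the
elementary mechanism behind the S-procedure and Schur complements \cite{boyd94}.
In particular, (ii) is the S-procedure computation underlying \cite{bisoffi21},
written in one step, and we claim no novelty for it. In (iii), the observation
that a Lyapunov function decreases at a definite rate outside a ball, and the
resulting gain, are classical \cite{sontag89}, \cite[\S\S 4.8--4.9]{khalil02}.
What we add is the test vector in (i), and a radius in (iii) that depends on the
final time so that both cases give the same bound. Robust Lyapunov inequalities
are treated by a multiplier-free S-lemma in \cite{huang25}, which leads to SOS
conditions different from those studied here.

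\emph{Structure.}
Section~\ref{sec:prel} fixes terminology and Section~\ref{sec:form} recalls the
setting of \cite{chen23}. The theorem and its proof are in
Section~\ref{sec:main}. Section~\ref{sec:ex} works out a small example.

\section{Preliminaries}
\label{sec:prel}

\subsection{Notation}

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the essential
supremum norm, $\succeq$ and $\succ$ for the semidefinite order and its strict
version, and $\star$ for blocks determined by symmetry. A scalar or matrix
polynomial is SOS if it equals $H^\top H$ for a matrix polynomial $H$, so its
values are positive semidefinite. Class $\mathcal{K}_\infty$ consists of the
increasing bijections of $\real_{\ge0}$; it is closed under sums, positive
multiples, composition and inversion. A function $\beta$ is of class
$\mathcal{KL}$ if $\beta(\cdot,t)\in\mathcal{K}_\infty$ for every $t\ge0$ and
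$\beta(r,t)$ decreases to $0$ as $t\to\infty$ for every $r\ge 0$.

\subsection{ISS with respect to the measurement error}

Applying a feedback $k$ to an erroneous measurement $x+e$ of the state of
$\dot x=F(x,u)$ gives
\begin{equation}\label{generic}
\dot x=F(x,k(x+e)).
\end{equation}
Error signals are measurable and essentially bounded, and solutions are locally
absolutely continuous.

\begin{definition}\label{def:iss}
System \eqref{generic} is ISS with respect to $e$ if, for some
$\beta\in\mathcal{KL}$ and $\gamma\in\mathcal{K}_\infty$, every maximal solution
is defined for all $t\ge0$ and satisfies
$|x(t)|\le\beta(|x(0)|,t)+\gamma(\|e\|_\infty)$.
\end{definition}

\section{Data-based problem formulation}
\label{sec:form}

The plant is $\dot x=f_\star(x)+g_\star(x)u$, with $x\in\real^n$, $u\in\real^m$
and unknown polynomial $f_\star$, $g_\star$.

\begin{assumption}\label{ass1}
There are known arrays of monomials $Z(x)\in\real^N$, with $Z(0)=0$, and
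$W(x)\in\real^{M\times m}$ such that $f_\star=A_\star Z$ and $g_\star=B_\star W$
for some unknown constant matrices $A_\star$, $B_\star$.
\end{assumption}

The data are samples $(u_i,x_i,\dot x_i)$, $i=0,\dots,T-1$, of input, state and
state derivative. Let $z_i:=\smat{Z(x_i)\\ W(x_i)u_i}$.

\begin{assumption}\label{ass2}
For a known $\delta>0$ and each $i$, the noise
$\dot x_i-[A_\star~B_\star]z_i$ has squared norm at most $\delta$.
\end{assumption}

Thus $[A_\star~B_\star]$ lies in the set of data-consistent models
\begin{equation*}
\mathcal{I}:=\{[A~B]=\zeta^\top\colon
|\dot x_i-\zeta^\top z_i|^2\le\delta\ \text{for all } i\}.
\end{equation*}
Let $\mathbf{C}_i:=\dot x_i\dot x_i^\top-\delta I$,
$\mathbf{B}_i:=-z_i\dot x_i^\top$ and $\mathbf{A}_i:=z_iz_i^\top$. The first
program of \cite{chen23} minimizes $-\log\det\bA$ over $\bA$, $\bB$ and
$\tau_0,\dots,\tau_{T-1}$ subject to
\begin{equation}\label{sdp}
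\begin{gathered}
\bA\succ0,\qquad \tau_0,\dots,\tau_{T-1}\ge0,\\
G:=\bmat{-I-\sum_i\tau_i\mathbf{C}_i&\star&\star\\
\bB-\sum_i\tau_i\mathbf{B}_i&\bA-\sum_i\tau_i\mathbf{A}_i&\star\\
\bB&0&-\bA}\preceq0.
\end{gathered}
\end{equation}
Any point satisfying \eqref{sdp}, optimal or not, defines the ellipsoid
\begin{equation}\label{ell}
\bI:=\{\zeta^\top\colon
\bB^\top\bA^{-1}\bB+\bB^\top\zeta+\zeta^\top\bB+\zeta^\top\bA\zeta\preceq I\}
\end{equation}
and the matrix $\bZ:=-\bA^{-1}\bB$. The problem is to find one feedback $k$ for
which
\begin{equation}\label{cl}
\dot x=[A~B]\,z(x,e),\qquad z(x,e):=\bmat{Z(x)\\W(x)k(x+e)},
\end{equation}
is ISS with respect to $e$ for every $[A~B]\in\bI$, and to know that the plant is
among these models.

\section{Main result: from the SOS certificate to ISS}
\label{sec:main}

The hypotheses below are those of \cite[Thm.~1]{chen23}. The matrix
$\bar{\mathbf{Q}}$ appearing there is defined to be $I$, so we omit it.

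\begin{theorem}[Chen, Bisoffi, De Persis]\label{thm}
Let Assumptions~\ref{ass1} and \ref{ass2} hold and let $\bA$, $\bB$,
$\tau_0,\dots,\tau_{T-1}$ satisfy \eqref{sdp}. Let $\varepsilon>0$, let $k$ be a
vector polynomial with $k(0)=0$, and let $V(x)$, $\lambda(x,e)$,
$\alpha_1,\dots,\alpha_4$ be polynomials. Suppose that, for SOS polynomials
$s_1,s_2,s_3$ and an SOS matrix polynomial $s_4$, we have for $i=1,\dots,4$ and
all $r$, $x$, $e$
\begin{subequations}\label{sos}
\begin{align}
&\alpha_i(r)=\sum_{j=1}^{N_i}c_{ij}r^{2j},\quad c_{ij}\ge0,\quad
\sum_{j=1}^{N_i}c_{ij}\ge\varepsilon,\label{sosa}\\
&\begin{aligned}
&V(x)-\alpha_1(|x|)=s_1(x),\\
&\alpha_2(|x|)-V(x)=s_2(x),\\
&\lambda(x,e)-\varepsilon=s_3(x,e),
\end{aligned}\label{sosb}\\
&\bmat{h&\star&\star\\ p&-2\lambda I&\star\\ \lambda q&0&-2\lambda I}
=-s_4(x,e),\label{sosc}
\end{align}
\end{subequations}
where $p:=\nabla V(x)$, $q:=\bA^{-1/2}z(x,e)$ and
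\[
h:=\alpha_3(|x|)-\alpha_4(|e|)+p^\top\bZ^\top z(x,e).
\]
Then $\mathcal{I}\subseteq\bI$, and \eqref{cl} is ISS with respect to $e$ for
every $[A~B]\in\bI$, hence for $[A_\star~B_\star]$.
\end{theorem}

Two comments explain the choices in the proof. First, a model in $\bI$ differs
from the center $\bZ^\top$ through a contraction $\Upsilon$, and the difference
adds $q^\top\Upsilon p$ to the derivative of $V$. We therefore test \eqref{sosc}
on a vector whose last block is $\Upsilon p$: the off-diagonal block $\lambda q$
then produces exactly this term. Second, to bound $x(t)$ we use a ball so large
that $V$ has dropped enough by time $t$ even if the state never enters it. This
gives, for all models in $\bI$, the functions
\begin{equation}\label{bg}
\begin{aligned}
\rho(r,t)&:=\big(\alpha_2+\tfrac t2\alpha_3\big)^{-1}\big(\alpha_2(r)\big),\\
\beta(r,t)&:=\alpha_1^{-1}\circ\alpha_2\big(\rho(r,t)\big),\\
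\gamma(r)&:=\alpha_1^{-1}\circ\alpha_2\circ\alpha_3^{-1}\big(2\alpha_4(r)\big).
\end{aligned}
\end{equation}

\begin{proofof}{Theorem~\ref{thm}}
By \eqref{sosa}, each $\alpha_i$ is a nontrivial nonnegative combination of
positive powers, hence of class $\mathcal{K}_\infty$ on $\real_{\ge0}$. By
\eqref{sosb}, $\lambda>0$ and $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$.
For a model $[A~B]=\zeta^\top$, set $\Upsilon:=\bA^{1/2}(\zeta-\bZ)$. The
left-hand side of the inequality in \eqref{ell} is the expansion of
$\Upsilon^\top\Upsilon$, so $\zeta^\top\in\bI$ means $\Upsilon^\top\Upsilon\preceq I$.

\emph{Step 1: containment.}
Let $\zeta^\top\in\mathcal{I}$ and $d_i:=\dot x_i-\zeta^\top z_i$. Then
\[
\mathbf{C}_i+\mathbf{B}_i^\top\zeta+\zeta^\top\mathbf{B}_i
+\zeta^\top\mathbf{A}_i\zeta=d_id_i^\top-\delta I\preceq0 .
\]
With $X:=\smat{I\\ \zeta\\ \bA^{-1}\bB}$, multiplying out gives
\[
0\succeq X^\top GX=\Upsilon^\top\Upsilon-I
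-\sum_i\tau_i(d_id_i^\top-\delta I)\succeq\Upsilon^\top\Upsilon-I .
\]
Hence $[A_\star~B_\star]\in\mathcal{I}\subseteq\bI$.

\emph{Step 2: dissipation.}
Let $\zeta^\top\in\bI$. Evaluating the quadratic form of \eqref{sosc} at the
column vector $v:=(2\lambda,\,p,\,\Upsilon p)$ gives
\begin{equation}\label{key}
-v^\top s_4v=4\lambda^2\big(h+q^\top\Upsilon p\big)
+2\lambda\big(|p|^2-|\Upsilon p|^2\big).
\end{equation}
The left-hand side is nonpositive and the last term is nonnegative, so
$h+q^\top\Upsilon p\le0$. Since $q^\top\Upsilon p=p^\top(\zeta-\bZ)^\top z(x,e)$,
this reads
\begin{equation}\label{diss}
\nabla V(x)^\top[A~B]\,z(x,e)\le-\alpha_3(|x|)+\alpha_4(|e|)
\end{equation}
for all $x$ and $e$.

\emph{Step 3: the ISS estimate.}
Take a maximal solution of \eqref{cl} with $[A~B]\in\bI$, fix $t$ in its domain,
and let
\[
R:=\max\big\{\rho(|x(0)|,t),\ \alpha_3^{-1}(2\alpha_4(\|e\|_\infty))\big\}.
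\]
By \eqref{diss} and the second entry of the maximum, the absolutely continuous
function $V(x(\cdot))$ has derivative at most $-\alpha_3(R)/2$ at almost all
times at which $|x|>R$. If $|x|>R$ throughout $[0,t]$, the first entry gives
\[
V(x(t))\le\alpha_2(|x(0)|)-\tfrac t2\alpha_3(R)\le\alpha_2(R).
\]
Otherwise there is a last time $\theta\in[0,t]$ with $|x(\theta)|\le R$, and
\[
V(x(t))\le V(x(\theta))\le\alpha_2(R).
\]
In both cases $\alpha_1(|x(t)|)\le\alpha_2(R)$, that is,
\begin{equation}\label{est}
|x(t)|\le\max\{\beta(|x(0)|,t),\ \gamma(\|e\|_\infty)\}.
\end{equation}

By \eqref{bg}, the functions $\gamma$ and $\beta(\cdot,t)$ are of class
$\mathcal{K}_\infty$. The equation
$\alpha_2(\rho)+\frac t2\alpha_3(\rho)=\alpha_2(r)$ shows that $\rho(r,t)$
decreases in $t$, strictly if $r>0$, and that
$\alpha_3(\rho(r,t))\le2\alpha_2(r)/t\to0$. Hence $\beta\in\mathcal{KL}$.
Finally, \eqref{est} keeps the solution bounded, so it is defined for all
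$t\ge0$.
\end{proofof}

\smallskip
The proof also recovers the intermediate conclusion of \cite{chen23} that $V$ is
a common ISS Lyapunov function for the models in $\bI$: this is \eqref{diss}
together with the bounds on $V$.

\begin{remark}
Identity \eqref{key} is polynomial in $(x,e)$. For a fixed model in $\bI$, both
$v^\top s_4v$ and $\lambda\,p^\top(I-\Upsilon^\top\Upsilon)p$ are SOS, the latter
because $\lambda=\varepsilon+s_3$. So \eqref{key} is an explicit SOS certificate
for $\lambda^2$ times the slack in \eqref{diss}.
\end{remark}

\section{Numerical example}
\label{sec:ex}

The following instance can be checked by hand. Let $n=m=1$, $Z(x)=x$, $W(x)=1$
and $\delta=1/50$, and let the samples $(u_i,x_i,\dot x_i)$ be $(0,1,0)$ and
$(1,0,1)$. Then \eqref{sdp} holds with $\tau_0=\tau_1=25$, $\bA=25I$ and
$\bB=-25\smat{0\\1}$, and $\bI$ is the disk $A^2+(B-1)^2\le1/25$.

Choose $k(x)=-x$, $V(x)=x^2/2$, $\lambda=5$, $\varepsilon=3/10$,
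$\alpha_1(r)=\alpha_2(r)=\alpha_4(r)=r^2/2$ and $\alpha_3(r)=3r^2/10$.
Conditions \eqref{sosa} and \eqref{sosb} are immediate. The matrix $s_4$ defined
by \eqref{sosc} is SOS because, for $w=(w_0,w_1,w_2,w_3)$,
\begin{align*}
10\,w^\top s_4w={}&4(x+e)^2w_0^2+(10w_1-xw_0)^2\\
&+(10w_2-xw_0)^2+(10w_3+(x+e)w_0)^2 .
\end{align*}
By \eqref{est}, for every $(A,B)$ in the disk the solutions of
$\dot x=Ax-B(x+e)$ satisfy
\[
|x(t)|\le\max\Big\{\frac{|x(0)|}{\sqrt{1+3t/10}},\ \sqrt{10/3}\,\|e\|_\infty\Big\}.
\]
For $e=0$ these systems converge exponentially, so the decay rate in \eqref{bg}
is conservative here.

\section{Conclusion}

We reproved the data-driven ISS theorem of \cite{chen23} under its original
hypotheses. Each of its two matrix inequalities is evaluated once, and a single
ball turns the resulting dissipation inequality into an explicit ISS estimate
shared by all models in the ellipsoid.

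\end{document}
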